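\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Weak localization and universal conductance fluctuations without disorder: quantum cat maps of prime power dimension with point contacts}
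\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study transport through a deterministic chaotic cavity. It is a quantized cat map from an explicit family, of dimension $p^k$ with $p$ a fixed odd split prime, opened by two contacts of $w$ sites that carry $N_1$ and $N_2$ channels. The contacts fix the symmetry class $\beta=1,2,4$, and the only average is over the quasi-energy. Letting $k\to\infty$ and then $w\to\infty$, we find the limit law of the scattering matrix for all finite $N_1,N_2$. It is the Cayley transform of an explicit series of Wishart-Laguerre matrices. Under this law every $C^2$ linear statistic of the transmission eigenvalues, neither centred nor rescaled, lies within $\mathcal{O}((N_1+N_2)^{-1/6})$ of its Jacobi counterpart in quadratic Wasserstein distance. For many channels, the weak localization correction and the conductance variance therefore take their random matrix values. For finitely many channels with $\beta N_1N_2>1$, the law of the conductance is not the Jacobi one.
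\end{abstract}

\tableofcontents

\section{Introduction}

Consider a chaotic cavity attached to two leads with $N_1$ and $N_2$ channels, and put $N=N_1+N_2$. Random matrix theory replaces its scattering matrix by a matrix $\cS_c$ from the circular ensemble of index $\beta=1,2,4$. The $N_*=\min(N_1,N_2)$ transmission eigenvalues then have the Jacobi joint density \cite{beenakker}
\begin{equation}\label{jpd}
\mathcal{P}_\beta(T_1,\ldots,T_{N_*})\propto\prod_{i<j}|T_i-T_j|^\beta\prod_{i}T_i^{\frac\beta2(|N_1-N_2|+1)-1},\qquad 0\le T_i\le1.
\end{equation}
The main observables are linear statistics $\cA_f(\cS)=\sum_if(T_i)$. Livan and Vivo \cite{LV} and Mezzadri and Simm \cite{MS} computed the moments $\tau_n=\av{\sum_iT_i^n}$ of \eqref{jpd} for finite $N_1,N_2$ in all three classes. For the conductance $G=\sum_iT_i$, with $\xi=N_1N_2/N^2$, one has \cite{BM,JPB,beenakker}
\begin{equation}\label{rmt}
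\av{G}=\xi N+\Big(1-\frac2\beta\Big)\xi+\mathcal{O}(N^{-1}),\qquad \var G=\frac{2\xi^2}{\beta}+\mathcal{O}(N^{-1}).
\end{equation}
The two terms of order $N^0$ are \emph{weak localization} and \emph{universal conductance fluctuations}.

All these formulae start from the postulate that the scattering matrix is random. A clean cavity has no randomness, and the average is meant to be taken over the energy \cite{BS}. We know of no deterministic chaotic system for which either term of order $N^0$ in \eqref{rmt} has been proved; Appendix \ref{appA} reviews earlier work. Here we do two things for an explicit family of such systems:
\begin{itemize}
\item we compute the semiclassical law of the scattering matrix for any finite number of channels, a regime in which the dwell time is comparable to the Heisenberg time;
\item we prove that this law reproduces the Jacobi linear statistics up to and including order $N^0$, although it does not reproduce them exactly.
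\end{itemize}

\paragraph{The cavity.} Fix an integer $g\ge1$. The Anosov map $\left(\begin{smallmatrix}2g&1\\4g^2-1&2g\end{smallmatrix}\right)$ of the two-torus is quantized by the symmetric unitary matrix \cite{HB,keating}
\begin{equation}\label{U}
U_{xy}=D^{-1/2}\exp\Big(\frac{2\pi\ii}{D}(gx^2-xy+gy^2)\Big),\qquad x,y\in\Z/D\Z .
\end{equation}
Fix an odd prime $p$ that is \emph{split}, meaning that $4g^2-1$ is a non-zero square modulo $p$, and take $D=p^k$. For $g=1$ the condition is $p\equiv\pm1\pmod{12}$.

\paragraph{The contacts.} Contact $a=1,2$ consists of the sites $x_a+1,\ldots,x_a+w$ modulo $D$. Here $x_1,x_2$ are fixed $p$-adic integers, and we assume that
\begin{equation}\label{generic}
\text{the numbers }(x_a+n)^2,\quad a=1,2,\quad n\ge1,\quad\text{are distinct and non-zero.}
\end{equation}
This keeps the parity $x\mapsto-x$ from relating the contact sites. It holds for $x_1=0$, $x_2=1/2$, that is, for two opposite contacts that begin after the sites $0$ and $(D+1)/2$. The transverse modes of contact $a$ are the orthonormal vectors supported on it and given by
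\[
s_{a,n}(x_a+x)=\sqrt{\frac2{w+1}}\,\sin\frac{\pi nx}{w+1},\qquad 1\le n,x\le w .
\]
Let $e_1,\ldots,e_\beta$ be the standard units of the real numbers, the complex numbers or the quaternions. The channels of lead $a$ are
\begin{equation}\label{channels}
\beta^{-1/2}\sum_{b=1}^\beta e_b\,s_{a,\beta(n-1)+b},\qquad n=1,\ldots,N_a .
\end{equation}
For $\beta=1$ these are the lowest transverse modes. For $\beta=2$ the contacts break time reversal, and for $\beta=4$ they couple spin and orbit. In the last case quaternions are written as $2\times2$ complex blocks, $U$ acts trivially on the spin, and Kramers pairs are counted once in spectra, traces and ranks.

Let $\Phi$ be the $D\times N$ matrix with columns \eqref{channels}. The scattering matrix at quasi-energy $\theta$ is \cite{FS}
\begin{equation}\label{S}
\cS(\theta)=\Phi^\dagger\big[e^{-\ii\theta}-U(1-\Phi\Phi^\dagger)\big]^{-1}U\Phi .
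\end{equation}
We take $\theta$ uniform on $[0,2\pi)$. Nothing else is random. Convergence in law in the \emph{semiclassical limit} will mean that the L\'evy-Prokhorov distance to the limit law satisfies $\lim_{w\to\infty}\limsup_{k\to\infty}\mathrm{dist}=0$.

\paragraph{Results.} Let $\lambda=2g+\sqrt{4g^2-1}\in\Z_p^\times$. Since $\lambda$ is not a root of unity, the closure $H$ of $\lambda^{\Z}$ has finite index $m$ in $\Z_p^\times$. Put $d=mp/(p-1)$. For instance, $m=1$ when $g=1$ and $p=11$.

A Wishart-Laguerre matrix with $m$ degrees of freedom is a matrix $XX^\dagger$, where $X$ is $N\times m$ and each entry has $\beta$ real components, all independent centred Gaussians of variance $1/\beta$. Let $\cW_{v,r}$, for $v\ge0$ and $r\in\Z$, be such matrices. Let $\zeta$ be Haar distributed on $\Z_p$ and $u$ uniform on $(0,1)$. All of these are independent. Define
\begin{equation}\label{Kinf}
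\boxed{K_\infty(z)=\frac1{\pi d}\sum_{v\ge0}\ \sum_{r\in\Z:\ p^v\mid\zeta+r}\frac{\cW_{v,r}}{r-z},\qquad \cS_\infty=\frac{K_\infty(u)-\ii}{K_\infty(u)+\ii}}
\end{equation}
Sums over $\Z$ are always taken symmetrically. Convergence is checked in Section \ref{secS}.

\begin{theorem}\label{thm1}
Let $g,p,x_1,x_2$ be as above, $\beta\in\{1,2,4\}$ and $N_1,N_2\ge1$. In the semiclassical limit, $\cS(\theta)$ converges in law to $\cS_\infty$.
\end{theorem}

\begin{theorem}\label{thm2}
There is a constant $C=C(g,p)$ with the following property. For all $N_1,N_2\ge1$ and $\beta\in\{1,2,4\}$, the matrices $\cS_\infty$ and $\cS_c$ can be realized on one probability space so that, for every real $f\in C^2[0,1]$,
\begin{equation}\label{main}
\boxed{\av{\big|\cA_f(\cS_\infty)-\cA_f(\cS_c)\big|^2}^{1/2}\le C\,\|f\|_{C^2}\,N^{-1/6}}
\end{equation}
\end{theorem}

For fixed $N$ the statistics $\cA_f$ are bounded and continuous in $\cS$. Hence the semiclassical limit of the energy average of $\sum_iT_i^n$ equals the moment $\tau_n$ of \cite{LV,MS} up to $\mathcal{O}(n^2N^{-1/6})$. By \eqref{rmt}, the limits of the energy mean and variance of the conductance satisfy
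\begin{equation}\label{ucf}
\boxed{\av{G}=\xi N+\Big(1-\frac2\beta\Big)\xi+\mathcal{O}(N^{-1/6}),\qquad \var G=\frac{2\xi^2}{\beta}+\mathcal{O}(N^{-1/6})}
\end{equation}
For equal leads and $\beta=1$ these are the values $N/4-1/4$ and $1/8$. Every joint limit law for centred $C^2$ linear statistics of \eqref{jpd} carries over as well. By a diagonal argument, \eqref{ucf} also holds with error $o(1)$ along suitable sequences in which $N$ and $w$ grow slowly with $k$.

The agreement is not exact at finite $N$.

\begin{theorem}\label{thm3}
For fixed $N_1,N_2,\beta$ there is $c>0$ such that the conductance of $\cS_\infty$ satisfies $\Prob(G\le\epsilon)\ge c\sqrt\epsilon$ for all small $\epsilon$. If $\beta N_1N_2>1$, its law differs from the one given by \eqref{jpd}.
\end{theorem}

The spectrum of $U$ is arithmetic and degenerate, so the proofs cannot pass through Wigner-Dyson level statistics. Section \ref{secW} shows that neighbouring eigenspaces couple to the leads through independent Gaussian vectors, which gives Theorem \ref{thm1}. Section \ref{secJ} shows that Gaussian couplings and the rigidity of the spectrum suffice for Theorem \ref{thm2}, and proves Theorem \ref{thm3}. Section \ref{secC} concludes. Appendix \ref{appA} covers the physical background and earlier work, and Appendix \ref{appB} the stationary phase formula that we use.

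\section{Wishart-Laguerre ensemble and the semiclassical limit}\label{secW}

We write $\val$ and $|\cdot|_p$ for the $p$-adic valuation and absolute value, and $dy$ for the Haar measure of mass one on $\Z_p$. For $x\in\Q_p$ we put $\ee(x)=\exp(2\pi\ii\{x\}_p)$, where $\{x\}_p$ is the $p$-adic fractional part. The $p$-adic logarithm is normalized by $\log p=0$. It is a homomorphism $\Q_p^\times\to p\Z_p$, and its kernel is generated by $p$ and the $(p-1)$-th roots of unity.

\subsection{Spectral decomposition}

Let $\alpha=g-\lambda/2$ and $\gamma=1/(8\alpha)$. Both are units, since $4\alpha^2=4g^2-1$. The vectors
\[
c_y(x)=D^{-1/2}\,\ee\big((\alpha x^2+xy+\gamma y^2)/D\big),\qquad y\in\Z/D\Z,
\]
form an orthonormal basis. From $\lambda+\lambda^{-1}=4g$ we get $g+\alpha=1/(2\lambda)$ and $\gamma-\lambda/2=\gamma\lambda^2$. Completing the square in \eqref{U} then gives
\begin{equation}\label{perm}
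Uc_y=\omega\,c_{\lambda y},
\end{equation}
where $\omega$ is a normalized Gauss sum, of modulus one and independent of $y$.

Let $n_0$ be the order of $\lambda$ modulo $p$, and let $k_0=\val(\lambda^{n_0}-1)$. Then $H$ contains $1+p^{k_0}\Z_p$ and has measure $n_0p^{-k_0}=1/d$. For $k\ge k_0$ the order of $\lambda$ modulo $D$ is
\[
M=n_0p^{k-k_0}=D/d .
\]
For $j\in\Z$, let $\Pi_j$ be the spectral projector of $U$ for the eigenvalue $\omega e^{-2\pi\ii j/M}$. It is a \emph{real} matrix, because $U$ is symmetric and unitary. Let $\chi_j$ be the character of $H$ with $\chi_j(\lambda)=e^{2\pi\ii j/M}$. Evaluating at the topological generator $\lambda^{n_0}$ of $1+p^{k_0}\Z_p$ shows that
\begin{equation}\label{char}
\chi_j(y)=\ee(\kappa j\log y/D)\quad\text{on }1+p^{k_0}\Z_p,\qquad \kappa=\frac{p^{k_0}}{\log\lambda^{n_0}}\in\Z_p^\times .
\end{equation}
The unit $\kappa$ does not depend on $k$.

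By \eqref{perm}, an orbit of $y\mapsto\lambda y$ of length $M'$ contributes one vector to the range of $\Pi_j$ if $M\mid jM'$, and none otherwise. An orbit of valuation $v\le k-k_0$ has length $Mp^{-v}$, and the other lengths divide $n_0$. Suppose that $\val j<k-k_0$. The contributing orbits are then the reductions of the cosets $E=y_EH$ with $0\le\val y_E\le\val j$. There are $m(1+\val j)$ of them, with orthonormal eigenvectors
\[
(M|y_E|_p)^{-1/2}\sum_{y\in E\bmod D}\chi_j(y/y_E)\,c_y .
\]
Thus $D\,\Pi_j$ is the Gram matrix of the vectors $\Psi_j(x)=(\Psi_{j,E}(x))_E$, where
\begin{equation}\label{Psi}
\Psi_{j,E}(x)=\Big(\frac{dD}{|y_E|_p}\Big)^{1/2}\int_E\chi_j(y/y_E)\,\ee\big((\alpha x^2+xy+\gamma y^2)/D\big)\,dy .
\end{equation}
By \eqref{char}, the rapidly varying phase in this integral is $\varphi(y)=\kappa j\log y+xy+\gamma y^2$. Its critical points are the roots $y_\pm=y_\pm(x,j)$ of
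\begin{equation}\label{roots}
2\gamma y^2+xy+\kappa j=0,\qquad\text{with discriminant}\quad\Delta(x,j)=x^2-8\gamma\kappa j .
\end{equation}
These definitions make sense for all $x,j\in\Z_p$ with $j\Delta\ne0$. The roots lie in $\Z_p$ exactly when $\Delta$ is a square, and then $\val y_\pm\le\val j$. We label them by $4\gamma y_\pm+x=\pm\sqrt\Delta$, using a continuous branch of the square root on the non-zero squares of $\Q_p$. Then
\begin{equation}\label{second}
\varphi''(y_\pm)=\pm\sqrt\Delta/y_\pm .
\end{equation}

\subsection{Independent phases}

In this subsection $w$ and an integer $R$ are fixed. Let $\cX\subset\Z_p$ be the set of the $2w$ contact sites.

\begin{lemma}\label{indep}
For almost every $\zeta\in\Z_p$, the numbers
\[
L_{r,x}(\zeta)=\log\frac{y_+(x,\zeta+r)}{y_-(x,\zeta+r)},
\]
indexed by the pairs $|r|\le R$, $x\in\cX$ for which $\Delta(x,\zeta+r)$ is a square, are linearly independent over $\Z$.
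\end{lemma}

\begin{proof}
Almost every $\zeta$ is transcendental over the countable field $F=\Q(\lambda,\kappa,x_1,x_2)$. Suppose that $\sum n_{r,x}L_{r,x}=0$. Then $\prod(y_+/y_-)^{(p-1)n_{r,x}}$ is a power of $p$.

The derivation $d/d\zeta$ of $F(\zeta)$ extends to the field generated by the roots, and \eqref{roots} gives $y_\pm'=\mp\kappa/\sqrt\Delta$. The logarithmic derivative of the product vanishes, so
\[
\sum_{r,x}\frac{n_{r,x}\,x}{(\zeta+r)\sqrt{\Delta(x,\zeta+r)}}=0 .
\]
The discriminants are linear polynomials in $\zeta$ with a common leading coefficient. The square roots of the distinct ones are therefore linearly independent over $F(\zeta)$. It follows that $\sum n_{r,x}x/(\zeta+r)=0$ within each group of pairs that share a discriminant. By \eqref{generic}, the pairs in one group have distinct $r$ and non-zero $x$. Hence all $n_{r,x}$ vanish.
\end{proof}

From now on $j$ is uniform on $\{0,\ldots,M-1\}$. As an element of $\Z_p$, it converges in law to $\zeta$ when $k\to\infty$.

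\begin{lemma}\label{phases}
Every sequence $k\to\infty$ has a subsequence along which the matrices $(D\,\Pi_{j+r}(x,x'))_{x,x'\in\cX}$, $|r|\le R$, converge jointly in law to the Gram matrices of vectors
\begin{equation}\label{limvec}
\psi_r(x)=e^{\ii\Theta_{r,x}}b^+_{r,x}+e^{-\ii\Theta_{r,x}}b^-_{r,x}\ \in\ \mathbb{C}^{m(1+\val(\zeta+r))} .
\end{equation}
Here $b^\pm_{r,x}=0$ unless $\Delta=\Delta(x,\zeta+r)$ is a square. If it is, $b^\pm_{r,x}$ is a multiple of the basis vector of the coset containing $y_\pm(x,\zeta+r)$, and
\begin{equation}\label{blength}
\|b^\pm_{r,x}\|^2=d\,|\Delta|_p^{-1/2}.
\end{equation}
The angles $\Theta_{r,x}$ are uniform, independent of each other, and independent of $\zeta$ and of all the $b^\pm_{r,x}$.
\end{lemma}

\begin{proof}
The idea is to shift the energy by an amount that is macroscopic on the circle but $p$-adically tiny. Such a shift leaves the stationary points in place and rotates their phases.

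Fix $\ell$, and let $h$ be uniform modulo $p^\ell$ and independent of $j$. Consider the character $\eta_h(y)=\ee(h\log y/p^\ell)$ of $\Q_p^\times$. For large $k$ its restriction to $H$ is $\chi_{h'}$, for an integer $h'$ divisible by $M/p^\ell$. Since $j+h'$ is again uniform modulo $M$, we may study $\Pi_{j+h'+r}$ in place of $\Pi_{j+r}$.

Suppose that all the numbers $j+r$ and $\Delta(x,j+r)$ have valuation at most $B$. The limiting probability of this event tends to one as $B\to\infty$. For $k$ large in terms of $B$ and $\ell$, the cosets belonging to $j+h'+r$ and to $j+r$ are the same. In \eqref{Psi} write
\[
\chi_{j+h'+r}(y/y_E)=\chi_{j+r}(y/y_E)\,\eta_h(y)/\eta_h(y_E),
\]
and treat $\eta_h$ as a locally constant amplitude. Lemma \ref{stat} of Appendix \ref{appB} gives
\[
\Psi_{j+h'+r}(x)=\mathrm{diag}\big(\eta_h(y_E)^{-1}\big)\,\big[\eta_h(y_+)\,b^+_{r,x}+\eta_h(y_-)\,b^-_{r,x}\big],\qquad y_\pm=y_\pm(x,j+r).
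\]
The vectors $b^\pm_{r,x}$ depend on $j$ and $k$ but not on $h$. By \eqref{second} they have the stated form, with $j$ in place of $\zeta$. Next,
\[
\eta_h(y_\pm)=\ee\Big(\frac{h\log(y_+y_-)}{2p^\ell}\Big)e^{\pm\ii\Theta_{r,x}},\qquad e^{\ii\Theta_{r,x}}:=\ee\Big(\frac{hL_{r,x}(j)}{2p^\ell}\Big).
\]
The product $y_+y_-=\kappa(j+r)/(2\gamma)$ does not depend on $x$. So the first factor drops out of the Gram matrix, as does the diagonal unitary, and we obtain the form \eqref{limvec}. When $\Delta$ is not a square, let $\Theta_{r,x}$ be an auxiliary independent uniform angle.

Let $B$ and $\ell$ tend to infinity slowly with $k$. The variables $(j,b,\Theta)$ are tight, so they converge in law along a subsequence. The description of $b^\pm_{r,x}$ passes to the limit, since it is locally constant in $j$ on an open set of full measure.

Finally, consider a non-trivial character $\exp(\ii\sum n_{r,x}\Theta_{r,x})$. Given $j$, its average vanishes unless it involves no auxiliary angle and $\sum n_{r,x}L_{r,x}(j)\in p^\ell\Z_p$. The $L_{r,x}$ are continuous, so by Lemma \ref{indep} this event has probability tending to zero. The limiting angles are therefore uniform, independent, and independent of $(\zeta,b)$.
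\end{proof}

\subsection{Gaussian couplings}

The coupling of an eigenspace to the leads is described by the positive semidefinite matrix
\[
\cV_j=D\,\Phi^\dagger\Pi_j\Phi .
\]
Its counterpart in \eqref{Kinf} is $\cW_r=\sum_{v\le\val(\zeta+r)}\cW_{v,r}$. Given $\zeta$, the $\cW_r$ are independent Wishart-Laguerre matrices with $m(1+\val(\zeta+r))$ degrees of freedom. The projectors $\Pi_0,\ldots,\Pi_{M-1}$ sum to the identity and $m\sum_vp^{-v}=d$, so
\begin{equation}\label{meanW}
\av{\cV_{j+r}}=\av{\cW_r}=d\cdot\mathbf 1 .
\end{equation}

\begin{proposition}\label{wishart}
For every $R$, the family $(\cV_{j+r})_{|r|\le R}$ converges in law to $(\cW_r)_{|r|\le R}$ in the semiclassical limit.
\end{proposition}

\begin{proof}
For each $w$ take any limit provided by Lemma \ref{phases}, and condition on $(\zeta,b)$. The vectors $\psi_r(x)$ are then independent and centred. We check the hypotheses of the central limit theorem as $w\to\infty$.

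\emph{Reality.} We have $\psi_r(x)=(b^++b^-)\cos\Theta+\ii(b^+-b^-)\sin\Theta$. The two coefficient vectors have a real scalar product, because $\|b^+\|=\|b^-\|$. Coefficient vectors with the same $r$ and different $x$ also have real scalar products, because the Gram matrix is real for almost all values of the angles. So for each $r$ a unitary change of basis, depending only on $(\zeta,b)$, makes all the $\psi_r(x)$ real.

\emph{Covariance.} The covariance of $\psi_r(x)$ is $\Sigma_r(x)=b^+b^{+\dagger}+b^-b^{-\dagger}$. In the coset basis it is diagonal, with entries
\[
\Sigma_r(x)_{EE}=d\,|\Delta|_p^{-1/2}\ \#\big(\{y_+,y_-\}\cap E\big).
\]
This depends only on $x$ and $\zeta+r$, and it is defined for almost all $x\in\Z_p$. Each $y\in E$ is a root for exactly one $x\in\Z_p$, namely $x=-2\gamma y-\kappa(\zeta+r)/y$. The Jacobian of this map is $|\varphi''(y)|_p=|\Delta|_p^{1/2}/|y|_p$. Therefore
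\begin{equation}\label{norm}
\int_{\Z_p}\Sigma_r(x)_{EE}\,dx=d\int_E\frac{dy}{|y|_p}=1 .
\end{equation}
We claim that, in probability with respect to $\zeta$,
\begin{equation}\label{lln}
\sum_{x\in\cX}s_{a,n}(x)s_{a',n'}(x)\,\Sigma_r(x)\longrightarrow\delta_{aa'}\delta_{nn'}\mathbf 1\qquad(w\to\infty).
\end{equation}
For every $x$, the number $\Delta(x,\zeta+r)$ is Haar distributed on $\Z_p$. Hence deleting the terms with $\val\Delta>B$ changes the sum by $\mathcal{O}(p^{-B/2})$ in mean, uniformly in $w$. For almost every $\zeta$, the truncated $\Sigma_r$ is locally constant on $\Z_p$, hence periodic along each contact. Splitting into residue classes gives Riemann sums, which converge to $\delta_{aa'}\delta_{nn'}$ times the integral of the truncated $\Sigma_r$. Letting $B\to\infty$ and using \eqref{norm} proves \eqref{lln}.

\emph{Small summands.} By \eqref{blength}, $\|\psi_r(x)\|^2\le4d|\Delta|_p^{-1/2}$. These bounds are identically distributed and integrable, so their maximum over $\cX$ is $o(w)$ in probability. Also $s_{a,n}(x)^2\le2/w$.

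The errors in the last two steps depend on $\zeta$ alone and are unchanged by a unitary change of basis. By the Lindeberg theorem, the real vectors $\sum_xs_{a,n}(x)\psi_r(x)$, for $|r|\le R$, $a=1,2$ and $n\le\beta N_a$, become independent standard Gaussian vectors given $\zeta$. Forming the combinations \eqref{channels} and then their Gram matrices gives the $\cW_r$.
\end{proof}

\subsection{Scattering matrix}\label{secS}

We first check that \eqref{Kinf} converges. Let $\zeta_v\in\{0,\ldots,p^v-1\}$ be the residue of $\zeta$ modulo $p^v$. The $v$-th inner sum has the form
\begin{equation}\label{lattice}
p^{-v}J_v(z_v),\qquad J_v(z)=\sum_{n\in\Z}\frac{\cW'_{v,n}}{n-z},\qquad z_v=\frac{\zeta_v+z}{p^v}.
\end{equation}
The $\cW'_{v,n}$ are independent of each other and of $(\zeta,u)$, and each has $m$ degrees of freedom. For fixed $z$ with $\re z\notin\Z$, the series $J_v(z)$ converges almost surely. Its mean is $-m\pi\cot(\pi z)\mathbf 1$, and its Hilbert-Schmidt variance is at most $CN^2\sum_n|n-z|^{-2}$. Thus
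\[
\av{\|J_v(z)\|^2}\le CN^2/\sin^2(\pi\re z).
\]
For $z=u+\ii y$, the real part of $z_v$ is uniform on $(0,1)$. Hence, uniformly in $v$ and in $y\ge0$,
\begin{equation}\label{half}
\av{\|p^{-v}J_v(z_v)\|^{1/2}}\le C\sqrt N\,p^{-v/2}.
\end{equation}
So the sum over $v$ converges almost surely. As $y\to\infty$, each $J_v(z_v)$ tends to $\ii m\pi$ in probability. By \eqref{half},
\begin{equation}\label{atinf}
K_\infty(u+\ii y)\to\ii\quad\text{in probability as }y\to\infty.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm1}]
It suffices to argue along a sequence of pairs $(k,w)$ on which the convergence in Proposition \ref{wishart} holds for all $R$. Write $\omega e^{\ii\theta}=e^{2\pi\ii(j+u)/M}$, so that $j$ and $u$ are independent and uniform. By \eqref{cayley} in Appendix \ref{appA}, we have $\cS=(K(u)-\ii)(K(u)+\ii)^{-1}$, where
\[
K(z)=\frac1D\sum_{r\bmod M}\cot\frac{\pi(r-z)}M\ \cV_{j+r}=\frac1{\pi d}\sum_{r\in\Z}\frac{\cV_{j+r}}{r-z}.
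\]
Write $\re K=(K+K^\dagger)/2$ and $\im K=(K-K^\dagger)/(2\ii)$. For $y>0$, the matrices
\[
K(u)-\re K(u+\ii y)\qquad\text{and}\qquad\im K(u+\ii y)
\]
are series in the $\cV_{j+r}$ with coefficients $\mathcal{O}_y(r^{-2})$ for large $|r|$. By \eqref{meanW} their tails are uniformly small in mean. They therefore converge in law to the same expressions formed with $K_\infty$. In view of \eqref{atinf}, it remains to show that $\re K(u+\ii y)\to0$ in probability, when the limit along the sequence is followed by $y\to\infty$.

Fix a unit vector $\mathbf a$ and put $q=\mathbf a^\dagger K(u+\ii y)\mathbf a$. We already know that $\im q\to1$ in probability in this double limit. As a function of $e^{2\pi\ii(j+z)/M}$, the matrix $K(z)$ is analytic in the unit disc, has $\im K\ge0$, and equals $\ii$ at the centre. The mean value property gives $\av{(q+\ii)^{-1}}=1/(2\ii)$, so that
\[
\av{\frac{1+\im q}{(1+\im q)^2+(\re q)^2}}=\frac12 .
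\]
The integrand is bounded, hence $\av{2/(4+(\re q)^2)}\to1/2$. This forces $\re q\to0$ in probability. Finitely many vectors $\mathbf a$ determine $\re K$, which completes the proof.
\end{proof}

\section{Jacobi ensemble and the many-channel limit}\label{secJ}

In the first two subsections, constants depend only on $g$ and $p$.

\subsection{Counting eigenphases}

The basic estimate says that, on average, the eigenvalues of $K$ cross a given point at a rate bounded by the density of the poles. The bound does not depend on $N$.

\begin{lemma}\label{flux}
Let $W_r$, $r\in\Z$, be independent Wishart-Laguerre matrices with $m_r$ degrees of freedom, where $m_r$ has period $P$. Let $K_0$ be a Hermitian matrix of the same class, independent of the $W_r$. For $a>0$ put $K(t)=K_0+a\sum_rW_r/(r-t)$. If $F\in C^1(\R)$ is bounded and non-decreasing, then
\[
\int_0^P\av{\Tr\big[F'(K(t))K'(t)\big]}dt\le2\,\big(F(\infty)-F(-\infty)\big)\sum_{r=1}^Pm_r .
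\]
\end{lemma}

\begin{proof}
Between integers $K'(t)\ge0$. There the function $\av{\Tr F(K(t))}$ is non-decreasing, and the left-hand side is its total increase over the intervals in one period. Near an integer $r$, the matrix $K(t)$ differs from a continuous function of $t$ by a matrix of rank at most $m_r$. By interlacing, the jump of $\Tr F(K(t))$ at $r$ is at most $2m_r(F(\infty)-F(-\infty))$ in absolute value. Since $\av{\Tr F(K(t))}$ has period $P$, the jumps compensate the increase.
\end{proof}

For a unitary matrix with eigenphases $0\le\phi_1\le\dots\le\phi_N<2\pi$, put
\[
Y(\phi)=\#\{i:\phi_i\le\phi\}-\frac{N\phi}{2\pi}.
\]

\begin{proposition}\label{rigid}
For $\cS_\infty$ and for $\cS_c$, one has $\sup_\phi\av{Y(\phi)^4}\le CN^{8/5}\ln N$.
\end{proposition}

\begin{proof}
For $\cS_c$ the stronger bound $C\ln^2N$ follows from classical facts. For $\beta=2$, the number of points in an arc is a sum of independent Bernoulli variables, with variance $\mathcal{O}(\ln N)$ \cite{meckes}. Alternate points of the union of two independent $\beta=1$ spectra form a $\beta=2$ spectrum \cite{mehta}, which gives the case $\beta=1$ by Jensen's inequality. Alternate points of a $\beta=1$ spectrum of size $2N$ form a $\beta=4$ spectrum \cite{mehta}.

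We turn to $\cS_\infty$. For $n\ge1$ we have $\av{\Tr\cS(\theta)^n}=0$ (Appendix \ref{appA}), and by Theorem \ref{thm1} the same holds for $\cS_\infty$. Its mean density of eigenphases is therefore uniform. Equivalently, the eigenvalues $-\cot(\phi_i/2)$ of $K_\infty(u)$ have mean density $N/(\pi(1+x^2))$.

Put $\epsilon=N^{-3/5}$. Let $F$ be a smooth function that increases from $0$ to $1$ on an interval of length $\epsilon$, with $F'\le2/\epsilon$. We estimate the fluctuations of $\Tr F(K_\infty(u))$ in three steps.

\emph{Truncation.} Let $\tilde K$ be the part $v\le v_0$ of $K_\infty(u)$. By \eqref{half} we can choose $v_0=\mathcal{O}(\ln N)$ so that $\|K_\infty(u)-\tilde K\|\le N^{-2}$ outside an event of probability $N^{-4}$. By Weyl's inequality, $\Tr F(K_\infty(u))-\Tr F(\tilde K)$ is then $\mathcal{O}(1)$ in $L^4$.

The variable $t=\zeta_{v_0}+u$ is uniform on $(0,p^{v_0})$. After relabelling, $\tilde K=\tilde K(t)$ has the form of Lemma \ref{flux}, with $K_0=0$, $a=1/(\pi d)$, $P=p^{v_0}$ and $\sum_{r=1}^Pm_r\le dP$.

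\emph{Conditional mean.} By \eqref{lattice}, the mean of $\Tr F(\tilde K)$ given $t$ is a function of the offsets $z_0,\ldots,z_{v_0}\in(0,1)$. Regard these as free variables. Apply Lemma \ref{flux} with $P=1$ to one lattice sum, absorbing the others into $K_0$. It shows that changing one offset changes the mean by at most $2m$. So the conditional mean varies with $t$ by at most $2m(v_0+1)=\mathcal{O}(\ln N)$.

\emph{Conditional fluctuations.} Let $Z$ be $\Tr F(\tilde K)$ minus its mean given $t$. A Gaussian column $\mathbf x$ enters $\tilde K$ through a term $a\,\mathbf x\mathbf x^\dagger/(r-t)$. The gradient of $\Tr F(\tilde K)$ with respect to it is $2aF'(\tilde K)\mathbf x/(r-t)$. The squared norms of these gradients add up to $4a\Tr[F'(\tilde K)^2\tilde K'(t)]$. We use the Gaussian Poincar\'e inequality at fixed $t$, and then Lemma \ref{flux} for a primitive of $(F')^2$:
\[
\av{Z^2}\le\frac{4a}{\beta P}\int_0^P\av{\Tr\big[F'(\tilde K(t))^2\tilde K'(t)\big]}dt\le\frac8{\pi\beta}\int_\R (F')^2\le\frac C\epsilon .
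\]
To reach the fourth moment, group the Gaussian variables by channel. This gives $N$ independent groups. Changing one group changes one row and one column of $\tilde K$, and hence changes $\Tr F(\tilde K)$ by at most $2$. The bounded differences inequality gives $\Prob(|Z|>s)\le2e^{-s^2/(2N)}$. Taking $s^2=8N\ln N$ and using $|Z|\le N$, we find
\[
\av{Z^4}\le s^2\av{Z^2}+2\le CN\ln N/\epsilon .
\]

The three steps show that the fourth central moment of $\Tr F(K_\infty(u))$ is at most $CN\ln N/\epsilon$. The number of eigenvalues above a given point lies between two statistics of this type, whose means differ from its own by at most $N\epsilon$. Hence
\[
\av{Y(\phi)^4}\le C\big(N\ln N/\epsilon+N^4\epsilon^4\big)\le CN^{8/5}\ln N. \qedhere
\]
\end{proof}

\subsection{Linear statistics}

The laws of $\cS_\infty$ and $\cS_c$ are invariant under conjugation by $SO(N)$, $SU(N)$ or $Sp(N)$, for $\beta=1,2,4$ respectively. Both matrices are diagonalized by that group. Each therefore has the law of $O\Lambda O^\dagger$, where $\Lambda=\mathrm{diag}(e^{\ii\phi_i})$ and $O$ is Haar distributed and independent of $\Lambda$.

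We compare both with the equally spaced spectrum $\Lambda_0$, whose phases are $\phi_i^0=2\pi(i-\frac12)/N$. The point is that $\Lambda_0$ is a critical point of the $O$-average of every linear statistic.

\begin{lemma}\label{compare}
Fix $\Lambda$ and put $\delta^2=\sum_i(\phi_i-\phi_i^0)^2$. If $\|f\|_{C^2}\le1$, then, with respect to $O$, the difference
\[
\cA_f(O\Lambda O^\dagger)-\cA_f(O\Lambda_0O^\dagger)
\]
has mean at most $C\delta^2$ in absolute value and variance at most $C\delta^2/N$.
\end{lemma}

\begin{proof}
We may assume that $f(0)=0$. Let $P_1,P_2$ be the projectors on the two leads. Then $\cA_f(\cS)=\Tr f(\mathbf T)$ with $\mathbf T=P_1\cS^\dagger P_2\cS P_1$. For Hermitian $A$,
\begin{equation}\label{grad}
\frac d{ds}\cA_f(\cS e^{\ii sA})\Big|_{s=0}=\Tr\big[A\,\mathcal B(\cS)\big],\qquad \mathcal B(\cS)=\ii\big[P_1f'(\mathbf T)P_1,\ \cS^\dagger P_2\cS\big].
\end{equation}
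A Lipschitz function acts on Hermitian matrices as a Lipschitz map for the Hilbert-Schmidt norm $\|\cdot\|_2$, with the same constant. Hence
\begin{equation}\label{lip}
\|\mathcal B(\cS)\|\le2,\qquad\|\mathcal B(\cS)-\mathcal B(\cS')\|_2\le C\|\cS-\cS'\|_2 .
\end{equation}

\emph{Mean.} Let $\mathcal M(\phi_1,\ldots,\phi_N)$ be the $O$-average of $\cA_f(O\Lambda O^\dagger)$. It is symmetric and periodic in the phases. It is also invariant under a common shift, which does not change $\mathbf T$. A shift by $2\pi/N$ permutes the $\phi_i^0$ cyclically, so all partial derivatives of $\mathcal M$ at $\phi^0$ are equal. By shift invariance their sum is zero. Thus $\nabla\mathcal M(\phi^0)=0$.

Along the segment from $\phi^0$ to $\phi$, the matrix is $O\Lambda_0O^\dagger e^{\ii sA}$ with $\|A\|_2=\delta$ and $0\le s\le1$. By \eqref{grad} and \eqref{lip}, the derivative of $\cA_f$ along it differs from its value at $s=0$ by at most $C\delta^2$. Averaging over $O$ gives $|\mathcal M(\phi)-\mathcal M(\phi^0)|\le C\delta^2$.

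\emph{Variance.} By \eqref{grad}, the derivative of $\cA_f(e^{-\ii sA}\cS e^{\ii sA})$ at $s=0$ is $\Tr[A(\mathcal B-\cS\mathcal B\cS^\dagger)]$. By \eqref{lip}, the matrix $\mathcal B-\cS\mathcal B\cS^\dagger$ is again Lipschitz in $\cS$. So the gradient in $O$ of the difference in the lemma has norm at most $C\|\Lambda-\Lambda_0\|_2\le C\delta$. In the Hilbert-Schmidt metric, the Haar measures of the three groups satisfy the Poincar\'e inequality with constant $C/N$ \cite{meckes}. This gives the bound on the variance.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Complete the graph of the empirical distribution function of the points $\phi_i/2\pi$ to a monotone curve $(x,s)$ from $(0,0)$ to $(1,1)$. Along it $\int(s-x)^2\,ds=\int(s-x)^2\,dx$, because the difference is the integral of $d(s-x)^3/3$. The first integral is at least $\delta^2/(4\pi^2N)$. The second equals $(2\pi N^2)^{-1}\int_0^{2\pi}Y^2\,d\phi$. Therefore
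\[
\delta^2\le\frac{2\pi}N\int_0^{2\pi}Y(\phi)^2\,d\phi .
\]
By Proposition \ref{rigid}, $\av{\delta^4}\le CN^{-2/5}\ln N$ for both $\cS_\infty$ and $\cS_c$.

Realize the two matrices with the same $O$ and with independent spectra. By Lemma \ref{compare}, each of $\cA_f(\cS_\infty)$ and $\cA_f(\cS_c)$ differs from $\cA_f(O\Lambda_0O^\dagger)$ in $L^2$ by at most
\[
C\|f\|_{C^2}\big(\av{\delta^4}+\av{\delta^2}/N\big)^{1/2}\le C\|f\|_{C^2}N^{-1/5}\sqrt{\ln N}.
\]
This implies \eqref{main}.
\end{proof}

\subsection{Small conductances}

\begin{proof}[Proof of Theorem \ref{thm3}]
With positive probability $\val\zeta\ge N$. On this event $\cW_0$ has more than $N$ degrees of freedom and is almost surely invertible. By \eqref{meanW}, the difference of two values of $K_\infty$ is almost surely an absolutely convergent series. Hence $K_\infty(u)+\cW_0/(\pi du)$ is almost surely bounded for $0<u\le1/2$.

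It follows that there are constants $C_1,u_1>0$ and an event of positive probability, independent of $u$, on which
\[
\|\cS_\infty-1\|=2\,\|(K_\infty(u)+\ii)^{-1}\|\le C_1u\qquad\text{for all }u\le u_1 .
\]
Since $G\le N\|\cS_\infty-1\|^2$, we get $\Prob(G\le\epsilon)\ge c\sqrt\epsilon$.

The density \eqref{jpd} is homogeneous. It therefore gives $\Prob(G\le\epsilon)=\mathrm{const}\cdot\epsilon^{\beta N_1N_2/2}$ for $\epsilon\le1$, and this is $o(\sqrt\epsilon)$ when $\beta N_1N_2>1$.
\end{proof}

\section{Conclusions}\label{secC}

For the cat maps \eqref{U} with $D=p^k$, $p$ an odd split prime, and the contacts \eqref{channels}, we have found the energy distribution of the scattering matrix in the limit $k\to\infty$ followed by $w\to\infty$. Both ensembles of \cite{LV} arise from the dynamics. Wishart-Laguerre matrices describe the coupling of the eigenspaces to the leads. The Jacobi ensemble describes the linear statistics of transport through order $N^0$, which is the order of weak localization and of the conductance fluctuations. Degenerate levels make small conductances much more likely than \eqref{jpd} predicts when $\beta N_1N_2>1$, so classical chaos alone does not imply the Jacobi law at finite $N$.

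The proof uses the arithmetic of prime powers and the stated order of limits. It does not cover nonlinear maps, general $D$, or contacts whose width is comparable to their number of channels. We do not expect the exponent $1/6$ to be optimal.

\appendix

\section{Electronic transport in open quantum maps}\label{appA}

Formula \eqref{S} sums over the paths that enter through a channel, evolve under $U$, and leave at their first return to a channel \cite{FS}. It is a standard model in numerical studies of conductance fluctuations \cite{TTB,JS}.

For $\im\theta>0$ put $V=e^{\ii\theta}U$, $Q=1-\Phi\Phi^\dagger$ and $\mathcal R=\Phi^\dagger(1-V)^{-1}\Phi$. The resolvent identity
\[
(1-V)^{-1}-(1-VQ)^{-1}=(1-VQ)^{-1}V\Phi\Phi^\dagger(1-V)^{-1}
\]
and $Q\Phi=0$ give $\mathcal R-1=\cS\mathcal R$. Equivalently,
\begin{equation}\label{cayley}
\cS=\frac{K-\ii}{K+\ii},\qquad K=\ii\,\Phi^\dagger\frac{1+V}{1-V}\Phi .
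\end{equation}
Here $\im K\ge0$, and $K$ is Hermitian for real $\theta$ away from its poles. So $\cS$ is a rational function of $e^{\ii\theta}$ that is contractive in the disc, unitary on the circle and zero at the origin. In particular $\av{\Tr\cS^n}=0$ for $n\ge1$. This is the analyticity constraint of Mello, Pereyra and Seligman \cite{MPS}.

Bl\"umel and Smilansky \cite{BS} proposed that chaotic scattering is described by the circular ensembles. Sums over correlated classical trajectories reproduce weak localization \cite{RS}, the conductance variance \cite{MHBH} and the $1/N$ expansion of all moments \cite{BK}; see \cite{novaes,FSav} for reviews. These derivations assume that the remaining sets of trajectories cancel on average. The closest rigorous work that we know is that of Nonnenmacher and Zworski \cite{NZ} on a Walsh-quantized baker map. They obtain the leading asymptotics of conductance and shot noise, the latter with the constant $11/80$ in place of the random matrix value $1/8$.

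Several ingredients of our proof have precedents. Kurlberg and Rudnick \cite{KR} found the value distribution of individual Hecke eigenfunctions when $D$ is a split prime. Kelmer \cite{kelmer} and Olofsson \cite{olofsson} evaluated matrix elements and eigenfunctions explicitly for prime powers. Independence of $p$-adic stationary phases was used for Kloosterman sums by Ricotta and Royer \cite{RR}. The treatment of $K$ as a stationary random Herglotz function follows the point of view of Aizenman and Warzel \cite{AW}. The idea that many-channel scattering depends on Gaussian couplings far more than on level correlations is familiar from the statistical theory of nuclear reactions \cite{AWM}.

\section{Stationary phase modulo prime powers}\label{appB}

The following is the usual $p$-adic stationary phase formula (compare \cite[\S12.3]{IK}), with the uniformity needed in Lemma \ref{phases}.

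\begin{lemma}\label{stat}
Fix $B$ and $\ell$. Let $x,j\in\Z_p$ satisfy $\val j\le B$ and $\val\Delta(x,j)\le B$, and put $\varphi(y)=\kappa j\log y+xy+\gamma y^2$. Let $E\subset\Z_p$ be a coset of $H$ of valuation at most $B$. Let $a$ be a function on $E$ that is invariant under multiplication by $1+p^{\ell+k_0}\Z_p$. If $k$ is large enough in terms of $B,\ell,g,p$, then
\[
\int_Ea(y)\,\ee(\varphi(y)/D)\,dy=D^{-1/2}\sum_{y\in E:\ \varphi'(y)=0}\omega_y\,a(y)\,|\varphi''(y)|_p^{-1/2},
\]
where $|\omega_y|=1$ and $\omega_y$ does not depend on $a$.
\end{lemma}

\begin{proof}
All bounds below depend only on $B,\ell,g,p$. On $E$, the $n$-th Taylor coefficient of $\varphi$ is bounded by $C^n$. By \eqref{second}, $|\varphi''|_p$ is bounded below at the critical points, and these are at distance $|\Delta|_p^{1/2}$ from each other.

Around each critical point $y$ take a ball $|h|_p\le\rho$, with $\rho$ a small fixed power of $p$. On it $a$ is constant and
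\[
\varphi(y+h)-\varphi(y)=\tfrac12\varphi''(y)\,\tilde h^2,
\]
where $\tilde h=h(1+\mathcal{O}(h))^{1/2}$ is an isometry of the ball onto itself. For odd $p$, the Gauss integral $\int_{|h|_p\le\rho}\ee(bh^2)\,dh$ has modulus $|b|_p^{-1/2}$ once $|b|_p\rho^2\ge1$. With $b=\varphi''(y)/(2D)$ this gives the stated term.

Outside these balls, $|\varphi'(y)|_p=|y-y_+|_p|y-y_-|_p/|y|_p$ is bounded below. This remains true when the roots are not in $\Q_p$, since then $|y-y_+|_p=|y-y_-|_p\ge|\Delta|_p^{1/2}$. Cut the remaining set into balls of a smaller fixed radius. On each of them $a$ is constant, and $\varphi$ is a similarity onto a ball whose radius is bounded below. The integral of $\ee(\cdot/D)$ over such a ball vanishes for large $k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{beenakker} C. W. J. Beenakker, Random-matrix theory of quantum transport, {\em Rev. Mod. Phys.} {\bf 69}, 731 (1997).

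\bibitem{LV} G. Livan and P. Vivo, Moments of Wishart-Laguerre and Jacobi ensembles of random matrices: application to the quantum transport problem in chaotic cavities, {\em Acta Phys. Pol. B} {\bf 42}, 1081 (2011) [arXiv:1103.2638].

\bibitem{MS} F. Mezzadri and N. J. Simm, Moments of the transmission eigenvalues, proper delay times and random matrix theory I, II, {\em J. Math. Phys.} {\bf 52}, 103511 (2011); {\bf 53}, 053504 (2012).

\bibitem{BM} H. U. Baranger and P. A. Mello, Mesoscopic transport through chaotic cavities: a random $S$-matrix theory approach, {\em Phys. Rev. Lett.} {\bf 73}, 142 (1994).

\bibitem{JPB} R. A. Jalabert, J.-L. Pichard, and C. W. J. Beenakker, Universal quantum signatures of chaos in ballistic transport, {\em Europhys. Lett.} {\bf 27}, 255 (1994).

\bibitem{BS} R. Bl\"umel and U. Smilansky, Random-matrix description of chaotic scattering: semiclassical approach, {\em Phys. Rev. Lett.} {\bf 64}, 241 (1990).

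\bibitem{HB} J. H. Hannay and M. V. Berry, Quantization of linear maps on a torus -- Fresnel diffraction by a periodic grating, {\em Physica D} {\bf 1}, 267 (1980).

\bibitem{keating} J. P. Keating, The cat maps: quantum mechanics and classical motion, {\em Nonlinearity} {\bf 4}, 309 (1991).

\bibitem{FS} Y. V. Fyodorov and H.-J. Sommers, Spectra of random contractions and scattering theory for discrete-time systems, {\em JETP Lett.} {\bf 72}, 422 (2000).

\bibitem{meckes} E. S. Meckes, {\em The Random Matrix Theory of the Classical Compact Groups} (Cambridge University Press, 2019), Chapters 4 and 5.

\bibitem{mehta} M. L. Mehta, {\em Random Matrices}, 3rd edition (Elsevier, 2004).

\bibitem{TTB} J. Tworzyd\l o, A. Tajic, and C. W. J. Beenakker, Quantum-to-classical crossover of mesoscopic conductance fluctuations, {\em Phys. Rev. B} {\bf 69}, 165318 (2004).

\bibitem{JS} Ph. Jacquod and E. V. Sukhorukov, Breakdown of universality in quantum chaotic transport: the two-phase dynamical fluid model, {\em Phys. Rev. Lett.} {\bf 92}, 116801 (2004).

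\bibitem{MPS} P. A. Mello, P. Pereyra, and T. H. Seligman, Information theory and statistical nuclear reactions I, {\em Ann. Phys.} {\bf 161}, 254 (1985).

\bibitem{RS} K. Richter and M. Sieber, Semiclassical theory of chaotic quantum transport, {\em Phys. Rev. Lett.} {\bf 89}, 206801 (2002).

\bibitem{MHBH} S. M\"uller, S. Heusler, P. Braun, and F. Haake, Semiclassical approach to chaotic quantum transport, {\em New J. Phys.} {\bf 9}, 12 (2007).

\bibitem{BK} G. Berkolaiko and J. Kuipers, Universality in chaotic quantum transport: the concordance between random-matrix and semiclassical theories, {\em Phys. Rev. E} {\bf 85}, 045201 (2012).

\bibitem{novaes} M. Novaes, Semiclassical theory of transport, [arXiv:2604.13193] (2026).

\bibitem{FSav} Y. V. Fyodorov and D. V. Savin, Random matrix theory for chaotic wave scattering and transport, [arXiv:2606.10957] (2026).

\bibitem{NZ} S. Nonnenmacher and M. Zworski, Distribution of resonances for open quantum maps, {\em Comm. Math. Phys.} {\bf 269}, 311 (2007).

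\bibitem{KR} P. Kurlberg and Z. Rudnick, Value distribution for eigenfunctions of desymmetrized quantum maps, {\em Int. Math. Res. Not.} {\bf 2001}, 985 (2001).

\bibitem{kelmer} D. Kelmer, On matrix elements for the quantized cat map modulo prime powers, {\em Ann. Henri Poincar\'e} {\bf 9}, 1479 (2008).

\bibitem{olofsson} R. Olofsson, Hecke eigenfunctions of quantized cat maps modulo prime powers, {\em Ann. Henri Poincar\'e} {\bf 10}, 1111 (2009).

\bibitem{RR} G. Ricotta and E. Royer, Kloosterman paths of prime powers moduli, {\em Comment. Math. Helv.} {\bf 93}, 493 (2018).

\bibitem{AW} M. Aizenman and S. Warzel, On the ubiquity of the Cauchy distribution in spectral problems, {\em Probab. Theory Rel. Fields} {\bf 163}, 61 (2015).

\bibitem{AWM} D. Agassi, H. A. Weidenm\"uller, and G. Mantzouranis, The statistical theory of nuclear reactions for strongly overlapping resonances as a theory of transport phenomena, {\em Phys. Rep.} {\bf 22}, 145 (1975).

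\bibitem{IK} H. Iwaniec and E. Kowalski, {\em Analytic Number Theory} (American Mathematical Society, 2004).

\end{thebibliography}
\end{document}
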